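# The strength of Dantzig–Wolfe reformulations along stable cutsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lübbecke and Witt showed that convexifying a subgraph in the edge formulation of the stable set problem yields the integer hull exactly when the subgraph contains all odd induced cycles. We ask what happens when the subgraph is cut into blocks that share variables and are convexified separately. We answer this when no convexified edge joins two linking nodes and each component left by the linking nodes gives one block. The reformulation then yields the integer hull if and only if every odd induced cycle lies in a single block. In that case the blocks and the dualized edges also determine the weighted chromatic number, and integer objectives have integer optimal Lagrange multipliers. In particular, stable set polytopes compose by intersection along a stable cutset if and only if no odd hole meets two of its components.

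*Keywords:* Dantzig–Wolfe reformulation, Lagrangian decomposition, Stable set polytope, Stable cutset, Even pair

## 1. Introduction

Consider a binary program with fractional polytope $P_{LP}$, and disjoint sets $I_1,\dots,I_m$ of its constraints, called *blocks*. Let $X(I_j)$ be the convex hull of the binary points that satisfy the constraints in $I_j$. Dantzig–Wolfe reformulation with one subproblem per block optimizes over

$$P_{LP}\cap X(I_1)\cap\dots\cap X(I_m).$$

If no variable occurs in two blocks, this is the same as convexifying their union. Otherwise each block receives its own copy of every *linking variable*, and the equations between the copies go into the master problem. This is Lagrangian decomposition [2], and it is how Dantzig–Wolfe reformulation is applied to matrices in arrowhead form [3]. The subproblems become smaller, but the relaxation may become weaker.

Lübbecke and Witt [1] studied the edge formulation of the stable set problem with a single block. They proved that the integer hull is obtained if and only if the block contains all odd induced cycles. Linking variables have been used for this problem in computations, under the name of vertex cloning [4]. We ask when they can be introduced without any loss of strength.

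This is a question about composing polytopes along a node cutset. Chvátal [5] proved that intersection suffices for clique cutsets. The general mechanism behind his theorem, the projected faces property, requires each component to attach to a clique [6, Remark 2]. Other cutsets are handled by adding information: gadgets for cutsets of two nodes [7], a variable for each stable subset of the cutset [8], or further linking constraints [9].

The closest earlier work concerns coloring. Tucker [10] proved that a graph with a stable cutset is $k$-colorable whenever its blocks are, provided that no node of the cutset lies on an odd hole. Corneil and Fonlupt [11] studied parity conditions for gluing perfect graphs along stable sets. A characterization for arbitrary graphs has to allow odd holes through the cutset, as well as node weights. Tucker indicates that his hypothesis can be weakened somewhat. We have not compared that variant with ours, and we make no priority claim for unweighted coloring.

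We assume that edges between linking nodes stay in the master problem, and we form one block for each component of the convexified graph minus the linking nodes. Our main result, Theorem 4, states that such a reformulation yields the integer hull if and only if every odd induced cycle lies in one block. Without linking nodes this is the theorem of [1].

The proof identifies the copies of the linking nodes two at a time. It is known that an even pair can be identified without loss [12,13]. Our main work is to show that the identifications can be ordered so that each concerns an even pair (Theorem 2). An arbitrary order can fail, as Example 1 shows.

## 2. The stable set problem with linking nodes

Let $G=(V,E)$ be a simple graph. Let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of its stable sets, and let $\alpha_w(G)$ be the largest weight of a stable set for node weights $w$. The LP relaxation of the edge formulation is

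$$\mathrm{FRAC}(G):=\{x\in[0,1]^V: x_u+x_v\le 1\ \ \forall uv\in E\}.$$

A *decomposition* of $G$ consists of a subgraph $G'=(V,E')$ and a set $Z\subsetneq V$ of *linking nodes* that is stable in $G'$. The edges in $E\setminus E'$ are *dualized*. Any $Z\subsetneq V$ can be used once the edges inside it are dualized.

Let $B_1,\dots,B_m$ be the node sets of the components of $G'-Z$. The *blocks* are the graphs $G_i:=G'[B_i\cup Z]$, and their edge sets partition $E'$. We define

$$\mathrm{DW}(G,G',Z):=\{x\in \mathrm{FRAC}(G): x|_{V(G_i)}\in\mathrm{STAB}(G_i)\text{ for } i=1,\dots,m\}.$$

This polytope lies between $\mathrm{STAB}(G)$ and $\mathrm{FRAC}(G)$. For $Z=\emptyset$ it is the polytope $\mathrm{DW}(G,G')$ of [1].

**Notation.** Odd induced cycles include triangles. For a path $P$, we write $|P|$ for its number of edges and $P[u,v]$ for its subpath between $u$ and $v$. Two node sets *touch* if they intersect or are joined by an edge. Two non-adjacent nodes form an *even pair* (*odd pair*) if all induced paths between them are even (odd). Congruences are modulo 2.

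## 3. Weakest possible reformulations

At the weak end, the argument of [1] carries over unchanged.

**Proposition 1.** *For a decomposition $(G',Z)$ of $G$, we have $\mathrm{DW}(G,G',Z)=\mathrm{FRAC}(G)$ if and only if all blocks are bipartite.*

**Proof.** A bipartite block satisfies $\mathrm{STAB}(G_i)=\mathrm{FRAC}(G_i)$. If a block contains an odd cycle, it cuts off the point with value $\frac12$ on this cycle and $0$ elsewhere. □

## 4. Strongest possible reformulations

### 4.1. Necessary condition

**Theorem 1.** *Let $(G',Z)$ be a decomposition of $G$ with $\mathrm{DW}(G,G',Z)=\mathrm{STAB}(G)$. Then every odd induced cycle of $G$ is a subgraph of a block.*

**Proof.** Suppose that the odd induced cycle $C$ is in no block. As in [1], let $\bar x$ be $\frac12$ on $C$ and $0$ elsewhere. In each block, the nodes of $C$ induce a proper subgraph of $C$, which is bipartite. Hence $\bar x\in\mathrm{DW}(G,G',Z)$, although $\bar x$ violates the odd cycle inequality of $C$. □

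### 4.2. Even and odd pairs

Given demands $b\in\mathbb Z_{\ge0}^{V(H)}$ on a graph $H$, a *$k$-coloring* assigns to each node $u$ a set $\varphi(u)\subseteq\{1,\dots,k\}$ of size $b_u$ such that adjacent nodes receive disjoint sets. The least possible $k$ is the weighted chromatic number $\chi(H,b)$. The next lemma is the standard Kempe exchange for even and odd pairs; compare [12,13].

**Lemma 1.** *Suppose that $\chi(H,b)\le k$.*

*(a) If $u,u'$ is an even pair and $b_u=b_{u'}$, some $k$-coloring has $\varphi(u)=\varphi(u')$.*

*(b) If $u,u'$ is an odd pair and $b_u+b_{u'}\le k$, some $k$-coloring has $\varphi(u)\cap\varphi(u')=\emptyset$.*

**Proof.** Suppose that $\varphi$ is not yet as required. In (a), choose one color from $\varphi(u)\setminus\varphi(u')$ and one from $\varphi(u')\setminus\varphi(u)$. In (b), choose one color in both sets and one in neither. The nodes with exactly one of the two colors induce a bipartite graph. In this graph $u$ and $u'$ lie in different components, since a shortest path between them would have the forbidden parity. Exchange the two colors on the component of $u$, and repeat. □

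**Example 1.** Take two paths $s\,u_1u_2\,t$ and $s\,w_1w_2w_3w_4\,t$, and add a node $v$ adjacent to $u_1,u_2,w_1,w_4$. Let $G'=G$ and $Z=\{s,t,v\}$. The only odd induced cycles are $vu_1u_2$ and $vw_1w_2w_3w_4$, and each lies in a block. Note that $v$ lies on an odd hole.

Start from the disjoint union of the two blocks and identify the copies of $s$. The copies of $t$ are now joined by the induced path $t\,u_2u_1\,s\,w_1\,v\,w_4\,t$ of length 7, so $v$ must be treated before $t$. The same path prevents us from modeling the equations by dualized paths of length 2 and applying [1].

### 4.3. Parities at a stable cutset

We call $(H,Z)$ an *even separation* if the following hold:

- $Z$ is stable in $H$, and $H-Z$ has components $B_1,\dots,B_m$ with $m\ge2$;
- every node of $Z$ has a neighbor in every $B_i$;
- no odd induced cycle meets two of the $B_i$.

We fix an even separation for Sections 4.3–4.5 and call the nodes of $Z$ *terminals*. Deleting terminals leaves an even separation.

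**Lemma 2.** *An odd induced cycle contains at most one terminal.*

**Proof.** Suppose that an odd induced cycle $C$ in $B_1\cup Z$ contains two terminals. Let $K\subseteq B_2$ be a minimal connected set with at least two neighbors on $C$. Then $K$ is a single node, or an induced path joined to $C$ by exactly one edge at each end. The neighbors of $K$ divide $C$ into arcs of length at least 2, and one arc is odd. Together with $K$ it forms an odd induced cycle that meets $B_1$ and $B_2$. □

A *direct path in $B_i$* is an induced path between two terminals whose interior lies in $B_i$. Any two terminals $x,y$ are joined by a direct path in each component. Two such paths in different components form an induced cycle, which is even. Hence all direct $x$-$y$-paths have the same parity $\pi(x,y)$.

A triple $xyz$ of distinct terminals is *odd* or *even* according to the parity of $\pi(x,y)+\pi(y,z)+\pi(x,z)$. Among the four triples of any four terminals, an even number are odd.

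If $y$ has neighbors on a direct $x$-$z$-path, the distance along the path between the first and the last of them is the *span* of $y$. Cutting the path at these two neighbors gives a direct $x$-$y$-path and a direct $y$-$z$-path. Therefore

$$\text{the span of } y \text{ is odd if and only if } xyz \text{ is odd.}\tag{1}$$

A *bend in $B_i$* is an induced path formed by a direct $x$-$y$-path and a direct $y$-$z$-path, both in $B_i$, where $xyz$ is odd. Its *center* is $y$. Its length differs in parity from $\pi(x,z)$.

**Lemma 3.** *If $B_i$ has a bend with ends $x,z$ and center $y$, then $y$ has a neighbor on every direct $x$-$z$-path in every other component. Two bends in $B_i$ on the same triple have the same center.*

**Proof.** A direct path without a neighbor of $y$ would close the bend to an odd induced cycle with three terminals.

For the second claim, follow a direct $x$-$z$-path in another component from $x$ to the first neighbor of $y$. By (1), this is not the last interior node. We obtain a direct $x$-$y$-path without a neighbor of $z$. By the first claim, $z$ is not the center of a bend in $B_i$ on this triple. The same holds for $x$. □

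From now on let $B:=B_1$. We write $[xyz]$ if $B$ has a bend with ends $x,z$ and center $y$. The next lemma describes how a fourth terminal attaches to a bend.

**Lemma 4.** *Suppose that $[xyz]$, and let $A$ be a component of $B\setminus N(y)$ that contains neighbors of $x$ and $z$. The bend $P$ can be chosen as follows. Let $U,U'$ be the interiors of $P[x,y]$ and $P[y,z]$, and let $p\in U$ and $p'\in U'$ be the neighbors of $y$. Then $A$ touches $U$ and $U'$, and every further terminal $s$ with a neighbor in $A$ satisfies one of the following:*

*(a) another bend in $B$ arises by replacing $P[x,y]$ with a direct $s$-$y$-path through $p$, or $P[y,z]$ with a direct $y$-$s$-path through $p'$;*

*(b) $s$ has neighbors in both $U$ and $U'$;*

*(c) $[xsz]$ holds, and $xys$ and $zys$ are even.*

**Proof.** Start with any bend $P$ for $[xyz]$. The following claims also hold with the two sides exchanged.

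*Claim 1. A connected subset of $A\cup U'$ that contains neighbors of $x$ and $z$ touches $U$.*

The set contains the interior of a direct $x$-$z$-path. This path has at most one neighbor of $y$, and hence none by (1). If the set did not touch $U$, the path and $P[x,y]$ would form a bend with center $x$, contrary to Lemma 3. In particular, $A$ touches $U$ and $U'$.

*Claim 2. If $r\in A\setminus V(P)$ has neighbors in $U$ and $U'$, then the induced $r$-$y$-paths through $U$ and through $U'$ have different parities.*

Number the nodes of $P$ from $0$ to $n$, with $x$ at $0$ and $y$ at $k$. Let $i\le i'$ be the first and last neighbors of $r$ before $y$, and $j\le j'$ the first and last after $y$.

The direct $x$-$z$-path through $i,r,j'$ differs from $P$ in parity, so $i+j'$ is odd. Thus this path does not contain both $p$ and $p'$, and by (1) it contains neither. It follows that the $x$-$y$-path through $i,r,j$ and the $z$-$y$-path through $j',r,i'$ are direct. Comparing them with $P$ gives $i\equiv j$ and $i'\equiv j'$. Hence $i'+j$ is odd, as claimed.

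*Choice of $P$.* We arrange that $U\setminus\{p\}$ and $U'\setminus\{p'\}$ are contained in $A$. If $U\setminus\{p\}$ is not, then it is non-empty and does not touch $A$. Let $R$ be a shortest path from $x$ through $A$ to a node $r$ with a neighbor in $U'\cup\{p\}$. If $r$ had a neighbor in $U'$, it would be adjacent to $p$ by Claim 1, and Claim 2 would give direct $x$-$y$-paths of both parities. So $r$ is adjacent to $p$, and $R$ does not touch $U'$. By Claim 1, $R$ contains no neighbor of $z$. Replace $P[x,y]$ by $R$ followed by $p,y$. Then treat the other side in the same way.

*Claim 3. Suppose that $s$ has no neighbor in $U'$. If a connected set $L\subseteq A$ contains neighbors of $x$ and $s$ and does not touch $U'$, then (a) holds.*

Take $L$ maximal. By Claim 1 it contains no neighbor of $z$. Since $A$ touches $U'$, some $r\in A\setminus V(P)$ has neighbors in both $L$ and $U'$. For $t\in\{x,s\}$, an induced $t$-$r$-path with interior in $L$ extends along $P[y,z]$ to a direct $t$-$y$-path and to a direct $t$-$z$-path. So $\pi(t,y)+\pi(t,z)$ does not depend on $t$, and $syz$ is odd.

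If $s$ has a neighbor in $U$, or $L$ touches $U$, then $L\cup U$ contains the interior of the required $s$-$y$-path. Otherwise Claim 1, applied to $L\cup\{r\}\cup U'$, shows that $r$ has a neighbor in $U$. Claim 2 then gives direct $s$-$y$-paths of both parities, a contradiction. This proves Claim 3.

Now suppose that (b) fails, say $s$ has no neighbor in $U'$. Put
$$X:=(U\setminus\{p\})\cup\{x\},\qquad X':=(U'\setminus\{p'\})\cup\{z\}.$$
Let $R$ be a shortest path from $s$ through $A$ to a node $r$ with a neighbor in $X\cup X'$, where $r=s$ is allowed. It is disjoint from $P$.

1. *$r$ has no neighbor in $X'$.* Then $p'$ has no neighbor in $R-s$, since otherwise some direct $x$-$z$-path would contain $p'$ and no other neighbor of $y$. Apply Claim 3 to $R-s$ if $r$ is adjacent to $x$, and to $(R-s)\cup(U\setminus\{p\})$ otherwise.

2. *$r$ has no neighbor in $X$.* Then $r\ne s$. As in Case 1, some connected $L\subseteq A$ contains neighbors of $s$ and $z$ and does not touch $U$. If $s$ has no neighbor in $U$, apply Claim 3 with the sides exchanged. Otherwise $p$ is the only neighbor of $s$ on $P$, so $xys$ is even. If $zys$ is odd, the path $s,p,y$ gives (a). If $zys$ is even, then $xsz$ is odd. By Claim 1, $x$ has no neighbor in $L$. Hence $P[x,p]$, the edge $ps$ and a direct $s$-$z$-path through $L$ form a bend, and (c) holds.

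3. *$r$ has neighbors in both $X$ and $X'$.* Then $r\ne s$. The three paths from $r$ to $x,z,s$ combine in pairs to direct paths, so $xsz$ is even. By Claim 1, $r$ has neighbors in both $U$ and $U'$. By Claim 2, some earlier node of $R$ has a neighbor in $U\cup U'$, since all direct $s$-$y$-paths have the same parity. Let $r^*$ be the first such node. Its neighbors on $P$ are among $p,p'$. It is not adjacent to both, by Claim 2 if $r^*\ne s$ and by assumption if $r^*=s$. Suppose it is adjacent to $p$; the other case is symmetric. The direct $s$-$x$-path through $r^*$ and $p$ shows that $xys$ is even. So $syz$ is odd, and $R[s,r^*]$ followed by $p,y$ gives (a). □

In cases (b) and (c), every odd triple formed by $s$ and two of $x,y,z$ carries a bend in $B$ with center $s$. This is clear in (c). In (b), for $xsz$ use the neighbors of $s$ closest to $x$ and to $z$. For $xsy$, use its neighbor closest to $x$, which is not $p$ by (1), and its neighbor in $U'$ closest to $y$. The triple $zsy$ is symmetric. We therefore obtain the following *exchange property*:

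> **(E)** $[syz]$ holds, or $[xys]$ holds, or $s$ is the center of a bend in $B$ on every odd triple formed by $s$ and two of $x,y,z$.

At least one of these triples is odd, so (E) implies:

> **(E′)** Some triple formed by $s$ and two of $x,y,z$ carries a bend in $B$ with center $y$ or $s$.

### 4.4. A terminal that is not central

A terminal $y$ is *central for* $\{x,z\}$ if $[xyz]$ holds, or if $xyz$ is odd and $y$ has a neighbor on every direct $x$-$z$-path in $B$. In that case neither $x$ nor $z$ is the center of a bend in $B$ on this triple. Indeed, such a bend would contradict Lemma 3, or would contain a direct $x$-$z$-path without a neighbor of $y$.

We will find a terminal that is central for no pair. We use maximal connected sets, as is familiar from generalizations of Dirac's theorem on simplicial nodes [14]. A *core* is a non-empty connected set $A\subseteq B$ that is maximal subject to some terminal having no neighbor in $A$. Let $W(A)$ be the set of these terminals. A terminal is *outer* if it belongs to $W(A)$ for some core $A$.

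**Lemma 5.** *Let $y\in W(A)$ for a core $A$, and let $xyz$ be odd. Then $A$ is a component of $B\setminus N(y)$ that contains neighbors of $x$ and $z$. If $[xyz]$, the alternatives of Lemma 4, and hence (E), hold for every further terminal $s$.*

**Proof.** By maximality, every node $q\in B\setminus A$ with a neighbor in $A$ is adjacent to all of $W(A)$. Such a node exists because $B$ is connected. Thus $A$ is a component of $B\setminus N(y)$.

Every triple with two members in $W(A)$ is even, as direct paths through $A\cup\{q\}$ show. Hence $x,z\notin W(A)$.

Finally, $U$ and $U'$ touch $A$ but are not contained in it, so each contains such a node $q$. Every further terminal in $W(A)$ therefore satisfies (b). □

**Lemma 6.** *Let $t$ be outer with $[ctd]$. Let $y$ be central for $\{x,t\}$, but for no pair avoiding $t$. Then $y\notin\{c,d\}$ and, after possibly exchanging $c$ and $d$,*
$$[cyt]\text{ holds, and } dyt \text{ and } cyd \text{ are even.}\tag{2}$$
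*Moreover, $y$ is not outer.*

**Proof.** We first rule out $[ytd]$. Suppose it holds. Then $d\neq x$. Apply (E) to this bend and $x$. Since $y$ is central for $\{x,t\}$, the only possible outcome is $[xtd]$. Hence $xyd$ is odd. As $y$ is not central for $\{x,d\}$, some direct $x$-$d$-path $Q$ in $B$ has no neighbor of $y$.

The direct $d$-$t$-path in the bend $[ytd]$ has no neighbor of $y$ either. Together with $Q$ it does not form an induced path, since the triple $xtd$ already has center $t$. So one component of $B\setminus N(y)$ contains neighbors of $x$, $d$ and $t$. In particular, some direct $x$-$t$-path in $B$ avoids $N(y)$, which forces $[xyt]$. Lemma 4 now gives (E) for $[xyt]$ and $d$. Because $ytd$ has center $t$, the outcome is $[xyd]$, contrary to the assumption on $y$.

So $[ytd]$ fails, and by symmetry $[cty]$ fails. In particular $y\notin\{c,d\}$. By (E) for $[ctd]$ and $y$, every odd triple among $cyd$, $cyt$, $dyt$ has center $y$. Thus $cyd$ is even, and exactly one of the other two is odd. This is (2).

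If $y$ were outer, (E′) would apply to $[cyt]$ and $d$. But among these four terminals, the only odd triple containing $d$ is $ctd$, and its center is $t$. □

**Lemma 7.** *If $Z\ne\emptyset$, some terminal is central for no pair.*

**Proof.** Take a counterexample with $|Z|$ minimum. It has an odd triple, so some node of $B$ is non-adjacent to some terminal. Hence outer terminals exist. By Lemma 5, each of them is the center of a bend in $B$. By minimality, for every outer $t$ some terminal $y\ne t$ is central only for pairs containing $t$. Lemma 6 shows that not all terminals are outer.

*Claim. There are no distinct outer terminals $t,t'$ with $[ctd]$ and $[ct'd]$ such that $ctt'$ and $dtt'$ are even.*

Suppose there are, and take $y$ as above for $t$. We may assume (2), and $y\neq t'$ because $y$ is not outer. Exactly one of $cyt'$ and $dyt'$ is odd, and $y$ is not its center. By (E′) for $[ct'd]$ and $y$, it carries a bend with center $t'$.

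If $[yt'c]$, apply (E′) to this bend and $t$. The only relevant odd triple is $cyt$, whose center is $y$. This is a contradiction.

If $[yt'd]$, then (E′) for this bend and $t$ gives a bend on $ytt'$ with center $t$ or $t'$. Both are outer, so (E′) applies to the new bend and $c$. Again the only relevant odd triple is $cyt$, a contradiction. This proves the claim.

Now let $y$ be any outer terminal, with $[xyz]$, and choose the bend as in Lemma 4. Let $K$ be the component of $B\setminus N(x)$ that contains $U'$. Extend $K$ to a core $A^*$ and take $s\in W(A^*)$. Then $s$ is outer, $s\notin\{y,z\}$, and $s$ has no neighbor in $K$.

We show $[syz]$, for which we may assume $s\ne x$. Alternative (b) fails since $U'\subseteq K$, and (c) fails by the claim. The second option in (a) also fails, since the interior of the new path would lie in $K$. So $[syz]$ holds.

Repeating the argument at the other end gives a bend with center $y$ and two outer ends. Thus, deleting all terminals that are not outer leaves a smaller counterexample. □

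### 4.5. Splitting a terminal

Let $\Pi$ be an induced path in $H-r$ whose ends are neighbors of a node $r$. The neighbors of $r$ divide $\Pi$ into subpaths, called *sectors*. Each sector forms an induced cycle with $r$. If $\Pi$ is odd and an inner sector is even, then one of the two subpaths that start at an end of $\Pi$ and finish with this sector is odd. We use this to shorten counterexamples.

A *link* between disjoint node sets $S$ and $T$ is an induced path $R=r_1\dots r_\ell$ outside $S\cup T$ such that $r_1$ is its only node with neighbors in $S$, and $r_\ell$ is its only node with neighbors in $T$. A direct path from $S$ to $T$ that uses no edge between $S$ and $T$ contains a link in its interior.

**Lemma 8.** *Let $r\in B_i$, and let $\Pi$ be an induced path in $H-r$ with both ends adjacent to $r$. Suppose that its first and last sectors have an interior terminal, and that all sectors with an interior terminal are even. Then $\Pi$ is even.*

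**Proof.** In a shortest counterexample, no inner sector has an interior terminal. Write $\Pi=PMQ$, where the first sector $P$ runs from $p_0$ to $p_1$, the odd path $M$ from $p_1$ to $q_1$, and the last sector $Q$ from $q_1$ to $q_0$.

All terminals on $M$ are adjacent to $r$, so the direct paths between consecutive ones are even. By symmetry, assume that they are all at even distance from $p_1$. Let $s$ be the last of them, or $s:=p_1$ if there is none. Then $M':=M[s,q_1]$ is odd and $M'-s$ lies in $B_i$. Put $F:=\Pi[p_0,s]$.

A direct path in another component, between interior terminals of $P$ and $Q$, contains a link $R$ between $F-s$ and $Q$. Let $f_0$ and $f_1$ be the neighbors of $r_\ell$ on $Q$ closest to $q_0$ and to $q_1$, respectively. Neither is $q_1$.

Let $S_0$ be an induced $r$-$r_\ell$-path with interior in $(F-s)\cup R$. Define an induced $s$-$r_\ell$-path $S_1$ as follows. If $s$ has a neighbor on $R$, go to the last one and continue along $R$. Otherwise go back along $F$ to the nearest neighbor of $r_1$, and then along $R$. The last neighbor $s'$ of $r$ on $S_1$ is $p_0$, $p_1$, or a terminal of $M$. So $S_1[s,s']$ is even.

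Both $S_0$ and the path formed by $r$ and $S_1[s',r_\ell]$ close with $Q[f_0,q_0]$ to induced cycles that meet two components. Hence $|S_0|\equiv|S_1|+1$.

Furthermore, $|S_0|+|Q[f_1,q_1]|$ is even. If $f_1\ne q_0$, this holds because these two paths form an induced cycle meeting two components. If $f_1=q_0$, it holds because $S_0$ and $Q$ are both even.

Therefore $S_1$, $Q[f_1,q_1]$ and $M'$ form an odd induced cycle that meets two components, a contradiction. □

**Lemma 9.** *Let $v$ be a terminal that is central for no pair. Let $\Pi$ be an induced path in $H-v$ with both ends adjacent to $v$, whose first and last sectors contain terminals. Then $\Pi$ is even.*

**Proof.** By Lemma 3, $v$ is not the center of a bend in any component. By Lemma 2, every sector of $v$ that contains a terminal is even.

Call a counterexample an *obstruction* if none of its inner sectors contains a terminal. A shortest counterexample is an obstruction. Write an obstruction as $\Pi=PMQ$, with $p_0,p_1,q_1,q_0$ as before. For $j=0,1$, let $a_j$ be the terminal of $P$ closest to $p_j$, and $c_j$ the terminal of $Q$ closest to $q_j$. By (1), the triple $a_1vc_1$ is odd. Hence $M$ is the single edge $p_1q_1$, since otherwise $v$ would be the center of a bend.

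Let $B'$ be a component that does not contain $p_1q_1$. Every direct $a_1$-$c_1$-path in $B'$ contains a link $R$ between $P$ and $Q$. Let $e_j$ be the neighbor of $r_1$ on $P$ closest to $p_j$, and $f_j$ the neighbor of $r_\ell$ on $Q$ closest to $q_j$. Put
$$\Lambda_{ij}:=P[p_i,e_i]\;R\;Q[f_j,q_j].$$
The path $P[p_1,e_1]$ contains $a_1$, and $Q[f_1,q_1]$ contains $c_1$. Since $\Lambda_{11}$ and the edge $p_1q_1$ form an induced cycle, Lemma 2 shows that $\Lambda_{11}$ is odd.

Call $R$ *shallow* if $\Lambda_{00}$ contains no terminal. In that case $p_0,q_0\in B'$. The path $P[a_0,p_0]\,v\,Q[q_0,c_0]$ is induced and is not a bend, so
$$a_0vc_0\text{ is even.}\tag{3}$$
For a shallow link we use the following further notation. Let $e$ be the neighbor of $r_1$ on $P[p_0,a_0]$ closest to $a_0$, and define $f$ on $Q[q_0,c_0]$ in the same way. Let $S$ be the direct path $P[a_0,e]\,R\,Q[f,c_0]$. Let $a$ be the terminal of $P[e_1,p_1]$ closest to $e_1$.

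*Step 1. $R$ contains a neighbor of $v$.*

Suppose not. If $e_1=p_0$ and $f_1=q_0$, then $R$ is shallow and $v$ has odd span on $S$, contrary to (3). If exactly one of these equations holds, $\Lambda_{11}$ consists of two sectors containing terminals and is even. So neither holds.

Now $\Lambda_{01}$ and $\Lambda_{10}$ are sectors containing terminals, hence even. Since $|\Lambda_{00}|+|\Lambda_{11}|=|\Lambda_{01}|+|\Lambda_{10}|$, the sector $\Lambda_{00}$ is odd, and $R$ is shallow. Moreover $e_0\ne e_1$, because $P$ is even and $|\Lambda_{01}|\not\equiv|\Lambda_{11}|$.

If $e=p_0$, then $e_1$ lies beyond $a_0$. The direct paths $P[a,e_1]\,r_1p_0v$ and $P[a,e_1]\,R\,Q[f_0,q_0]\,v$ then have different parities, which is impossible. So $e\ne p_0$, and likewise $f\ne q_0$. Consequently
$$S,\qquad P[a_0,e]\,R\,Q[f_0,q_0]\,v,\qquad v\,P[p_0,e_0]\,R\,Q[f,c_0]$$
are direct paths. Their total length has the parity of $|\Lambda_{00}|$, contrary to (3).

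*Step 2. The middle edge of every obstruction lies in $B$.*

Otherwise take $B'=B$. Since $v$ is not central for $\{a_1,c_1\}$, we can choose $R$ without a neighbor of $v$, contrary to Step 1.

*Step 3. There is no obstruction.*

Take an obstruction and a link $R$ in $B'=B_2$. Let $g$ and $h$ be the first and last neighbors of $v$ in the interior of $\Lambda_{11}$, starting from $p_1$. By Step 1, $g\in R\cup\{p_0\}$ and $h\in R\cup\{q_0\}$. The two end sectors contain terminals, so $\Lambda_{11}[g,h]$ is odd.

If $Q[f_0,q_0]$ contained a terminal, $\Lambda_{10}$ would be an obstruction with its middle in $B'$, contrary to Step 2. The same applies to $P[p_0,e_0]$. Hence $R$ is shallow.

Let $g'$ and $h'$ be the first and last neighbors of $v$ on $S$. By (3), $S[g',h']$ is even, whereas $S[g,h]$ is odd. By symmetry, assume that $S[g',g]$ is odd and $S[h,h']$ is even. Then $g'\ne g$, which forces $g'=e=p_0$ and $e_1\ne p_0$. So $e_1$ lies beyond $a_0$.

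If $g\neq r_1$, then $P[p_1,e_1]\,r_1p_0$ and $\Lambda_{11}[p_1,g]$ are both even sectors, so $S[g',g]$ is even. Therefore $g=r_1$. The span of $v$ on the direct path $P[a,e_1]\,R\,Q[f,c_0]$ is now odd, so $avc_0$ is odd. If $\ell\ge2$, then $P[a,e_1]\,r_1v\,Q[q_0,c_0]$ is a bend. Hence $\ell=1$, and consequently $h=f_1=q_0$.

We finish by applying Lemma 8 to $r_1$ and $\Pi$. The node $r_1$ is adjacent to both ends of $\Pi$. Its first and last sectors have $a_0$ and $c_0$ in their interiors. The last sector contains $p_1q_1$ and is therefore even. Suppose that another sector of $r_1$ is odd and has an interior terminal $t$. By Lemma 2, $t$ is its only terminal. The two halves of this sector extend through $r_1$ and $Q[q_0,c_0]$ to direct $t$-$c_0$-paths of different parities, which is impossible. So Lemma 8 applies and $\Pi$ is even, a contradiction. □

### 4.6. Sufficient condition

We can now order the identifications.

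**Theorem 2.** *Let $Z\subsetneq V(H)$ be a stable set such that no odd induced cycle of $H$ meets two of the components $B_1,\dots,B_m$ of $H-Z$. Then $H$ arises from the disjoint union of the blocks $H[B_i\cup Z]$ by repeatedly identifying two copies of a node that form an even pair in the current graph.*

**Proof.** First let $(H,Z)$ be an even separation. We use induction on $|Z|$, the case $Z=\emptyset$ being trivial. Choose $v$ by Lemma 7. Obtain $H'$ by replacing $v$ with pairwise non-adjacent copies $v_1,\dots,v_m$, where $v_i$ is adjacent to $N(v)\cap B_i$.

Consider an induced path of $H'$ between two copies with no copy in its interior. Delete its ends. In the remaining path, the first and last sectors of $v$ each join two different components, so they contain terminals. By Lemma 9, the path is even. Cutting at interior copies shows that all induced paths between copies are even. So is every induced cycle containing two or more copies.

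An induced cycle with exactly one copy $v_i$ and with a neighbor of $v$ outside $B_i$ is even by Lemma 9 in the same way. Every other induced cycle of $H'$ corresponds to an induced cycle of $H$. Thus $(H',Z\setminus\{v\})$ is an even separation, with components $B_i\cup\{v_i\}$ and the same blocks.

Build $H'$ by induction, and then identify $v_1,\dots,v_m$ one after another. An induced path from the merged node to the next copy comes from an induced path between two copies in $H'$. So each step identifies an even pair.

For the general case we use induction on $|V(H)|$. We may assume $m\ge2$. Isolated copies form an even pair with every other node and can be ignored, so we may also assume that no node of $Z$ is isolated in $H$.

Let $Z'\subseteq Z$ be minimal such that $H-Z'$ is disconnected. Every node of $Z'$ has a neighbor in every component of $H-Z'$. An odd induced cycle lies in some $B_i\cup N(B_i)$, so it meets only one of these components. Hence $(H,Z')$ is an even separation.

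For each component $K$ of $H-Z'$, the smaller graph $H[K\cup Z']$ satisfies the hypothesis with the stable set $Z\cap(K\cup Z')$. Up to isolated copies, its blocks are the graphs $H[B_i\cup Z]$ with $B_i\subseteq K$. Build each $H[K\cup Z']$ by induction, and glue these graphs by the first part. □

**Theorem 3.** *Let $(G',Z)$ be a decomposition of $G$ such that every odd induced cycle of $G$ lies in a block. Then for all $b\in\mathbb Z_{\ge0}^V$,*
$$\chi(G,b)=\max\big(\{\chi(G_i,b):1\le i\le m\}\cup\{b_u+b_v: uv\in E\setminus E'\}\big).$$

**Proof.** Delete the dualized edges one at a time. If an edge lies on no odd induced cycle, deleting it creates no odd induced cycle, since the unique chord of an odd cycle lies on an odd induced cycle. So all intermediate graphs have the same odd induced cycles, and the ends of each edge form an odd pair right after its deletion. In particular, Theorem 2 applies to $G'$.

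Let $k$ be the right-hand side, which is clearly a lower bound. The disjoint union of the blocks has a $k$-coloring. By Theorem 2 and Lemma 1(a), so does $G'$. Insert the dualized edges in reverse order and apply Lemma 1(b). □

**Theorem 4.** *Let $G'$ be a spanning subgraph of $G$, let $Z\subsetneq V$ be stable in $G'$, and form one block for each component of $G'-Z$. Then $\mathrm{DW}(G,G',Z)=\mathrm{STAB}(G)$ if and only if every odd induced cycle of $G$ is a subgraph of a block.*

**Proof.** Necessity is Theorem 1. For sufficiency, let $\bar x$ be a rational point of $\mathrm{DW}(G,G',Z)$. Choose $k$ such that the restriction of $\bar x$ to each block is the average of $k$ incidence vectors of stable sets. With demands $b:=k\bar x$, every block has a $k$-coloring, and $b_u+b_v\le k$ for all edges $uv$. By Theorem 3, $G$ has a $k$-coloring. The average of the incidence vectors of its color classes is $\bar x$. □

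## 5. A composition rule for the stable set polytope

Taking $G'=G$ gives a counterpart of Chvátal's theorem [5] for stable cutsets.

**Corollary 1.** *Let $Z$ be a stable cutset of $G$, with components $B_1,\dots,B_m$. Then*
$$\mathrm{STAB}(G)=\{x\in\mathbb R^V: x|_{B_i\cup Z}\in\mathrm{STAB}(G[B_i\cup Z])\text{ for all } i\}$$
*if and only if no odd hole meets two of the components.*

In particular, suppose that a facet of $\mathrm{STAB}(G)$ has positive coefficients on all nodes, so that $G$ is a facet-graph in the terminology used in [1]. Then for every stable cutset, some odd hole meets two components.

Under the condition of Corollary 1, linear descriptions of the blocks combine to a description for $G$, whatever the size of $Z$. Hence the extension complexity of $\mathrm{STAB}(G)$ is at most the sum of those of the blocks. If all blocks are $t$-perfect, or all are $h$-perfect, then so is $G$. By the equivalence of optimization and separation [15], polynomial-time weighted stable set algorithms for the blocks yield one for $G$.

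## 6. Related questions

### 6.1. Integer Lagrange multipliers

The order from Theorem 2 also produces integer dual solutions.

**Theorem 5.** *Let $(G',Z)$ be a decomposition of $G$ such that every odd induced cycle of $G$ lies in a block. For each $w\in\mathbb Z^V$ there are $\lambda\in\mathbb Z_{\ge0}^{E\setminus E'}$ and $w^i\in\mathbb Z^{V(G_i)}$ with*
$$w_v=\sum_{e\ni v}\lambda_e+\sum_{i:\,v\in V(G_i)}w^i_v\quad\forall v\in V,\qquad \alpha_w(G)=\sum_e\lambda_e+\sum_i\alpha_{w^i}(G_i).$$

**Proof.** We undo the construction of $G$ step by step. For non-adjacent nodes $u,u'$, let $M_{ij}$ be the largest weight of a stable set with $x_u=i$ and $x_{u'}=j$. Exchanging a component of the symmetric difference of two stable sets shows that $M_{11}+M_{00}\le M_{10}+M_{01}$ for an odd pair. For an even pair the reverse inequality holds.

When a dualized edge $uu'$ is deleted, the previous optimum is $\alpha=\max\{M_{00},M_{10},M_{01}\}$. Put $\lambda:=\max\{0,M_{11}-\alpha\}$ and subtract it from the weights of $u$ and $u'$. Then $\lambda$ plus the new optimum equals
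$$\max\{M_{00}+\lambda,\ M_{10},\ M_{01},\ M_{11}-\lambda\}=\alpha.$$

When a node of weight $\omega$ is split into an even pair $u,u'$, compute the $M_{ij}$ with weight zero on both copies. The previous optimum is $\alpha=\max\{M_{00},M_{11}+\omega\}$. Give $u$ the weight $\alpha-M_{10}$, and give $u'$ the rest of $\omega$. The optimum remains $\alpha$, because $M_{10}+M_{01}+\omega\le M_{00}+M_{11}+\omega\le2\alpha$.

We end with integer weights on the disjoint union of the blocks. □

### 6.2. Cutsets that are not stable

The odd cycle criterion of Corollary 1 fails for general cutsets. Take the cycle $v\,z_1z_2z_3z_4$ and add a node $u$ adjacent to $z_1,\dots,z_4$. The cutset $\{z_1,\dots,z_4\}$ has the blocks $G-u$ and $G-v$, and no odd induced cycle contains both $u$ and $v$.

Let $\bar x_v=\frac23$, and let all other coordinates be $\frac13$. Both blocks have a 3-coloring for the demands $3\bar x$, so $\bar x$ satisfies the constraints of both. However, its coordinates sum to $\frac73$, whereas every stable set of $G$ has at most two nodes.

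## 7. Discussion

For decompositions along a stable set of linking nodes, odd induced cycles remain the only reason for a gap. Whenever the reformulation misses the integer hull, a single such cycle certifies it. Checking the criterion is hard, since deciding whether a given edge lies on an odd induced cycle is already NP-complete [16]; see also [1].

Our definition of a decomposition has two restrictions: no convexified edge joins two linking nodes, and different components give different blocks. We do not know whether Theorem 4 holds for an arbitrary partition of the edges into blocks. The example in Section 6.2 does not decide this, since its blocks share edges. A positive answer would contain Tucker's theorem that diamond-free graphs without odd holes are perfect [17], by taking the maximal cliques as blocks.
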